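\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}[1]{\mathbb I_{\{#1\}}}

\title{An Elementary Proof of Wasserstein Concentration\\
for Kernel-Based Prescriptive Analytics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker who sees a covariate $x$ can estimate the law of an outcome $Y$ by weighting past outcomes with a Nadaraya--Watson kernel, and then hedge over a Wasserstein ball around the estimate. Wang, Chen and Wang (2021) support this method with a measure concentration theorem. We show that their inequality is false as printed, and we give a short, self-contained proof of its corrected form. The result holds under their assumptions, for all their kernels and every Wasserstein order $p\ge1$, and examples show that each correction is necessary. The main step is one application of Jensen's inequality, which reduces the problem to a sum of Bernoulli variables. The proof uses no earlier result on empirical measures, no duality, no martingale and no approximation of the kernel.
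\end{abstract}

\section{Introduction}
A robust decision is only as reliable as the set of distributions it protects against. When that set is built from data, one has to know how large it must be to contain the truth.

\paragraph{Prescriptive Analytics}
The problem of interest is
\begin{equation}\label{eq:problem}
\min_{z\in\mathcal Z}\E[c(z,Y)\mid X=x],
\end{equation}
where the cost $c$ is given and the law of $(X,Y)$ is accessible only through $n$ samples. Wang, Chen and Wang \cite{wcw21} minimize the worst expected cost over a Wasserstein ball, as in \cite{ek}, and center the ball at a kernel estimate $\mu_{n,x}$ of the conditional law $\mu_{Y|x}$. Their main result, \cite[Theorem~1]{wcw21}, concerns a scalar outcome and asserts that
\begin{equation}\label{eq:printed}
\Prob\big(\W_p(\mu_{Y|x},\mu_{n,x})>t\big)\le c_1\exp(-c_2nt^2),\qquad t\in[0,1],
\end{equation}
with constants that do not depend on $n$, $t$ or $x$.

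\paragraph{Kernel Estimates}
The argument in \cite{wcw21} first treats the naive (window) kernel by quoting Fournier and Guillin \cite[Theorem~2]{fg}. It then passes to step kernels by Kantorovich duality, and to general kernels by a limit whose rigorous treatment is left to future work. The same authors revisit the question in \cite[Theorem~3]{wcw24}, now assuming an exponential moment of order greater than $p$. We therefore claim no priority for the light-tailed case of our theorem; we have not compared our argument with the proof in the appendix of \cite{wcw24}. Earlier, \cite{bms} obtained almost sure rates in $\W_1$ for sub-Gaussian outcomes by discretizing the class of Lipschitz functions.

\paragraph{Concentration of Empirical Measures}
Most of the work behind \cite{wcw21} is contained in the theorem of \cite{fg}. That theorem holds in every dimension, and its proof goes through multiscale couplings, Poissonization, de-Poissonization and a decomposition into shells. A small loss in its polynomial term is addressed in \cite{dm19}. Recent treatments of weighted samples \cite{kaw,slglk} reduce to unweighted ones, quote a bound on the expected distance, and then prove concentration around the mean. Martingale methods for the last step are developed in \cite{df}.

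\paragraph{Our Contributions}
Since \eqref{eq:printed} is false, we do not prove it as printed. We establish the following instead.

$\bullet$ \textbf{A corrected theorem under the original assumptions.} Theorem~\ref{thm:main} replaces $n$ by the local sample size $nh_n^{d_x}$ and $t^2$ by $t^{2p}$, and it accounts for the smoothing bias. It also has a polynomial term, which disappears for light-tailed noise. Proposition~\ref{prop:sharp} shows that none of these four changes can be avoided.

$\bullet$ \textbf{An elementary proof.} We use only two properties of the kernel weights: they are small, and they vanish far from $x$. All kernels are therefore handled at once. Jensen's inequality, applied with a suitable density, gives a tail bound directly, so the expected distance never has to be estimated.

Several ingredients are borrowed. The removal of the bias and the count of nearby samples come from \cite{wcw21}. The passage to distribution functions is \`Ebralidze's inequality \cite{ebr}, which \cite{dm17} already combines with truncation, and the role of $\int\sqrt{F(1-F)}$ is known from \cite{bgm}. Our bound has the Fuk--Nagaev form \cite{fn}. Treating the truncated part and the overshoot separately is standard for such bounds \cite{ada,el}, and our moment estimate for the overshoot is Rosenthal's argument \cite{ros}. The Jensen step is a variant of the usual proof of the triangle inequality for Orlicz norms. What we add is the choice of density in that step and the resulting short proof.

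\paragraph{Technical notations}
We write $\delta_y$ for the unit mass at $y$, $\I{\cdot}$ for an indicator and $y^+=\max\{y,0\}$. The quantile function of a distribution function $F$ is $F^{-1}$.

\section{Model Formulation}
\begin{definition}[Wasserstein distance]
For $1\le p<\infty$ and probability measures $\mu,\nu$ on $\R$, the distance $\W_p(\mu,\nu)$ is the infimum of $(\E|V-V'|^p)^{1/p}$ over all pairs of random variables with $V\sim\mu$ and $V'\sim\nu$.
\end{definition}

Given samples $(X_i,Y_i)_{i=1}^n$, a kernel $K$ and a bandwidth $h_n>0$, the Nadaraya--Watson estimate of the conditional law is
\[
\mu_{n,x}=\sum_{i=1}^nw_i\delta_{Y_i},\qquad
w_i=\frac{K((x-X_i)/h_n)}{\sum_{j=1}^nK((x-X_j)/h_n)}.
\]
If the denominator vanishes we set $w_i=1/n$; nothing below depends on this convention. The robust counterpart of \eqref{eq:problem} with radius $\rho$ is
\begin{equation}\label{eq:dro}
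\hat J_n=\inf_{z\in\mathcal Z}\ \sup_{\mu:\,\W_p(\mu,\mu_{n,x})\le\rho}\E_\mu[c(z,Y)].
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We work in the setting of \cite[Assumptions~1--3]{wcw21}.

\begin{assumption}\label{a:model}
The covariates $X_i\in[0,1]^{d_x}$ are i.i.d.\ and $Y_i=f(X_i)+\varepsilon_i\in\R$. The noises $\varepsilon_i$ are i.i.d.\ and independent of the covariates, and $f$ is $L$-Lipschitz for $\|\cdot\|_2$.
\end{assumption}
Accordingly, $\mu_{Y|x}$ is the law of $f(x)+\varepsilon$.

\begin{assumption}\label{a:moment}
The covariates have a density that is at least $c_0>0$ on $[0,1]^{d_x}$, and $\E|\varepsilon|^{2p+\delta}<\infty$ for some $\delta>0$.
\end{assumption}
The density bound makes the expected number of samples within distance $h_n$ of $x$ at least of order
\[
N:=nh_n^{d_x}.
\]

\begin{assumption}\label{a:kernel}
The kernel is measurable, and $b_r\I{\|v\|_2\le r}\le K(v)\le b_R\I{\|v\|_2\le R}$ for some $R\ge r>0$ and $b_R\ge b_r>0$.
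\end{assumption}
In \cite{wcw21} the kernel is also decreasing, the noise is centered, $h_n\to0$ and $N\to\infty$. Our proof needs none of these conditions, while our counterexamples satisfy all of them.

\subsection{Measure Concentration}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:model}--\ref{a:kernel} hold and let $(h_n)$ be bounded. There are constants $c_1\ge1$ and $c_2>0$ such that, for all $n\ge1$, $x\in[0,1]^{d_x}$ and $t\in(0,1]$,
\begin{equation}\label{eq:main}
\Prob\big(\W_p(\mu_{Y|x},\mu_{n,x})>LRh_n+t\big)
\le c_1\exp(-c_2Nt^{2p})+\frac{c_1}{N^{1+\delta/p}\,t^{2p+\delta}}.
\end{equation}
If $\E\exp(\gamma|\varepsilon|^p)<\infty$ for some $\gamma>0$, the constants can be chosen so that \eqref{eq:main} holds without its last term.
\end{theorem}

For $p=1$, light-tailed noise and $2LRh_n\le t\le1$, this gives
\[
\Prob\big(\W_1(\mu_{Y|x},\mu_{n,x})>t\big)\le c_1\exp(-c_2nh_n^{d_x}t^2/4),
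\]
which is the form that the appendix of \cite{wcw21} reaches for the naive kernel.

The proof conditions on the covariates. With high probability every weight is at most $1/m$, where $m$ is proportional to $N$. Apart from the bias, $\W_p^p$ is then controlled by $\int|D(y)|\,dy$, where $D(y)$ is a weighted average of centered Bernoulli variables with standard deviation $\sigma(y)$. On an interval $[-T,T]$ we apply Jensen's inequality with a density proportional to
\[
g(y)=1+T\sigma(y).
\]
This leaves only the scalar quantity $\E\exp(m|D(y)|/g(y))$. Because $g\ge1$, the elementary Bernoulli estimate applies to it. Because $g\ge T\sigma$, the resulting bound does not depend on $y$. Outside $[-T,T]$ the integral is bounded by a sum of independent nonnegative variables plus its mean. Appendix~\ref{app:main} gives all the details.

\begin{remark}
Bounded support of $K$ matters only for the bias. If $b_r\I{\|v\|_2\le r}\le K(v)\le b_R$, as for the Gaussian kernel, the same proof gives Theorem~\ref{thm:main} with $LRh_n$ replaced by the data-dependent quantity $L(\sum_iw_i\|X_i-x\|_2^p)^{1/p}$.
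\end{remark}

The theorem also repairs the radius in the out-of-sample guarantee \cite[Proposition~1]{wcw21}. For $\alpha\in(0,1)$, put
\[
t_n(\alpha)=\max\left\{\Big(\frac{\log(2c_1/\alpha)}{c_2N}\Big)^{1/(2p)},\
\Big(\frac{2c_1}{\alpha N^{1+\delta/p}}\Big)^{1/(2p+\delta)}\right\}.
\]
\begin{proposition}\label{prop:oos}
In the setting of Theorem~\ref{thm:main}, suppose that $t_n(\alpha)\le1$ and that $\hat z_n$ solves \eqref{eq:dro} with $\rho=LRh_n+t_n(\alpha)$. Then $\E_{\mu_{Y|x}}[c(\hat z_n,Y)]\le\hat J_n$ with probability at least $1-\alpha$.
\end{proposition}

\subsection{Necessity of the Corrections}
The gap between \eqref{eq:printed} and \eqref{eq:main} has two sources. First, the theorem of \cite{fg} concerns $\W_p^p$ rather than $\W_p$, and it has a polynomial term under Assumption~\ref{a:moment}. Second, the factor $h_n^{d_x}$ and the bias appear in the appendix of \cite{wcw21} but are not carried into the final bound. The next result shows that no other argument could close the gap.

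\begin{proposition}\label{prop:sharp}
Fix $p\ge1$. Let $d_x=1$, let $X$ be uniform on $[0,1]$, and let $K(v)=\I{|v|\le1}$. Suppose that $h_n\to0$ and $N\to\infty$, and write $W=\W_p(\mu_{Y|0},\mu_{n,0})$.
\begin{itemize}
\item[(a)] If $f=0$ and $\varepsilon$ is uniform on $\{-1,1\}$, then $\liminf_n\Prob(W>N^{-1/(2p)})>0$.
\item[(b)] If $f(x)=x$ and $\varepsilon=0$, then $\Prob(W>h_n/3)\to1$.
\item[(c)] If $f=0$ and $\E|\varepsilon|^p<\infty$, there is $A>0$ such that $\Prob(W>1)\ge\frac N8\Prob(|\varepsilon|^p>AN)$ for all large $n$.
\end{itemize}
\end{proposition}

Part (a) refutes \eqref{eq:printed} for every $p$ and every admissible bandwidth sequence. Indeed, at $t=N^{-1/(2p)}$ we eventually have $nt^2\ge n/N=1/h_n$, so the right side of \eqref{eq:printed} tends to zero. The last term of \eqref{eq:main} also tends to zero at this $t$. Hence, in the exponential term, $N$ cannot be replaced by a quantity of larger order, and the power $2p$ cannot be lowered.

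Part (b) shows that the bias cannot be dropped. For $h_n=n^{-1/(2p+2)}$ and $t=h_n/3$ we have $Nt^{2p}\to\infty$, so the right side of \eqref{eq:main} tends to zero.

Part (c) concerns the tails. Symmetric noise with $\Prob(|\varepsilon|>y)=y^{-2p-\delta}(\log y)^{-2}$ for large $y$ satisfies Assumption~\ref{a:moment}, and it makes $\Prob(W>1)$ at least of order $N^{-1-\delta/p}(\log N)^{-2}$. The power of $N$ in the last term of \eqref{eq:main} is therefore optimal. Finally, suppose that \eqref{eq:main} holds without that term for $f=0$, $L=0$ and $h_n=n^{-1/2}$. Taking $n=k^2$ in (c) gives $\Prob(|\varepsilon|^p>Ak)\le8c_1e^{-c_2k}$ for all large integers $k$. So the exponential moment in Theorem~\ref{thm:main} is necessary for a purely exponential bound.

\section{Conclusion and Future Research}
Once its statement is corrected, the concentration theorem of \cite{wcw21} follows from a bound on the largest weight, Jensen's inequality and a truncation. Our argument uses the order of the real line, which is the setting of that theorem. It does not address vector outcomes, which \cite[Remark~1]{wcw21} mentions without proof. An equally short argument for that case would be of interest.

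\appendix
\section{Proofs for Section~\ref{sec:theory}}
\subsection{Proof of Theorem~\ref{thm:main}.}\label{app:main}
Let $\nu$ be the law of $\varepsilon$, and put $s=2+\delta/p>2$ and $M=\max\{1,\E|\varepsilon|^{ps}\}<\infty$. We begin with deterministic weights.

\begin{lemma}\label{lem:weights}
Let $m>0$, let $w_1,\dots,w_n\in[0,1/m]$ be fixed numbers with sum $1$, and set
$\Delta=2^{1-p}\,\W_p^p\big(\nu,\sum_iw_i\delta_{\varepsilon_i}\big)$. The following hold for every $u>0$.
\begin{itemize}
\item[(i)] $\Prob(\Delta>3u)\le2e^{-mu^2/a^2}+Cm^{1-s}u^{-s}$, where $a$ and $C$ depend only on $s$ and $M$.
\item[(ii)] If $M':=\E e^{\gamma|\varepsilon|^p}<\infty$ for some $\gamma>0$, then $\Prob(\Delta>3u)\le2e^{-mu^2/a^2}+e^{-\gamma mu/2}$, where $a$ depends only on $s$, $M$, $\gamma$ and $M'$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:weights}.}

\smallskip\noindent\textbf{Step 1: distribution functions.}
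The increasing bijection $\varphi(y)=\operatorname{sign}(y)|y|^p$ satisfies
\[
|y-y'|^p\le2^{p-1}|\varphi(y)-\varphi(y')|.
\]
This follows from superadditivity of the $p$-th power when $y$ and $y'$ have the same sign, and from its convexity otherwise. Put
\[
Z_i=\varphi(\varepsilon_i),\qquad F(y)=\Prob(Z_1\le y),\qquad
\hat F(y)=\sum_iw_i\I{Z_i\le y},\qquad D=\hat F-F.
\]
Under Lebesgue measure on $(0,1)$, the functions $\varphi^{-1}\circ F^{-1}$ and $\varphi^{-1}\circ\hat F^{-1}$ have laws $\nu$ and $\sum_iw_i\delta_{\varepsilon_i}$. Hence
\[
\Delta\le\int_0^1|\hat F^{-1}-F^{-1}|=\int_\R|D|,
\]
since both integrals equal the area between the graphs of $F$ and $\hat F$. Fix $T>0$. Using $|D|\le\hat F+F$ to the left of $-T$ and $|D|\le(1-\hat F)+(1-F)$ to the right of $T$, we obtain
\begin{equation}\label{eq:split}
\Delta\le I+S+\E S,\qquad\text{where}\quad
I=\int_{-T}^T|D|,\quad S=\sum_iw_i(|Z_i|-T)^+.
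\end{equation}

\smallskip\noindent\textbf{Step 2: Jensen's inequality.}
Let $\sigma=\sqrt{F(1-F)}$. By Markov's inequality, $\sigma(y)^2\le\min\{1,M|y|^{-s}\}$, so
\[
2+\int_\R\sigma\le G:=4+\frac{4\sqrt M}{s-2}.
\]
For fixed $y$, the variables $\I{Z_i\le y}-F(y)$ are independent, centered, bounded by $1$ in absolute value, and have variance $\sigma(y)^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $\sum_iw_i^2\le1/m$, every $\theta\in[0,m]$ satisfies
\begin{equation}\label{eq:bernoulli}
\E e^{\theta|D(y)|}\le\E e^{\theta D(y)}+\E e^{-\theta D(y)}
\le2\prod_i\big(1+\theta^2w_i^2\sigma(y)^2\big)\le2e^{\theta^2\sigma(y)^2/m}.
\end{equation}
Let $g=1+T\sigma$ and $J=\int_{-T}^Tg\le GT$. Apply Jensen's inequality with the probability density $g/J$ on $[-T,T]$, and then \eqref{eq:bernoulli} with $\theta=m/g(y)\le m$. As $\sigma/g\le1/T$, this gives
\begin{equation}\label{eq:jensen}
\E e^{mI/(GT)}\le\E e^{mI/J}
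\le\int_{-T}^T\E e^{m|D(y)|/g(y)}\,\frac{g(y)}J\,dy\le2e^{m/T^2}.
\end{equation}
Now suppose that $a\ge\max\{2G,M\}$ and $T\ge a/u$. By \eqref{eq:jensen} and Markov's inequality,
\[
\Prob(I>u)\le2\exp\Big(-\frac mT\Big(\frac uG-\frac1T\Big)\Big)\le2e^{-mu/(aT)}.
\]
Moreover $\E S\le\E Z_1^2/T\le M/T\le u$. Therefore \eqref{eq:split} yields
\begin{equation}\label{eq:master}
\Prob(\Delta>3u)\le2e^{-mu/(aT)}+\Prob(S>u).
\end{equation}

\smallskip\noindent\textbf{Step 3: the choice of $T$.}
For (i), take $a=\max\{2G,M\}$ and $T=\max\{a/u,\,m^{1/s}\}$. Considering the two possible values of $T$, and using $e^{-z}\le(s/z)^s$ for $z>0$ in the second case, we get
\[
e^{-mu/(aT)}\le e^{-mu^2/a^2}+(sa)^sm^{1-s}u^{-s}.
\]
Put $U_i=m^{1-1/s}w_i(|Z_i|-T)^+$ and $U=\sum_iU_i=m^{1-1/s}S$. From $\sum_iw_i^s\le m^{1-s}$ we have $\sum_i\E U_i^s\le M$. From $(|Z_i|-T)^+\le|Z_i|^sT^{1-s}$ and $T\ge m^{1/s}$ we have $\E U\le M$. Let $\beta=(\E U^s)^{1/s}$, which is finite. Since $U_i$ is independent of $U-U_i$, and $0\le U-U_i\le U$,
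\begin{align*}
\beta^s=\sum_i\E\big[U_i\,(U_i+(U-U_i))^{s-1}\big]
&\le2^{s-1}\sum_i\big(\E U_i^s+\E U_i\,\E U^{s-1}\big)\\
&\le2^{s-1}M(1+\beta^{s-1}).
\end{align*}
If $\beta\ge1$ this gives $\beta\le2^sM$, and if $\beta<1$ the same bound is trivial. Hence $\Prob(S>u)\le(2^sM)^sm^{1-s}u^{-s}$, and \eqref{eq:master} proves (i) with $C=2(sa)^s+(2^sM)^s$.

For (ii), take $a=\max\{2G,M,2M'/\gamma^2\}$ and $T=a/u$. Then
\[
\E e^{\gamma(|Z_1|-T)^+}\le1+M'e^{-\gamma T}\le1+\frac{M'}{\gamma T}\le e^{\gamma u/2}.
\]
Each map $z\mapsto z^{mw_i}$ is concave, so independence gives $\E e^{\gamma mS}\le\prod_i(e^{\gamma u/2})^{mw_i}=e^{\gamma mu/2}$. Hence $\Prob(S>u)\le e^{-\gamma mu/2}$, and \eqref{eq:master} proves (ii). $\hfill\square$

\medskip
We now return to the kernel weights. Let $\ell=\min\{r/\sqrt{d_x},\,1/\sup_kh_k\}$ and $\kappa=c_0\ell^{d_x}$. The point $x$ lies in a cube of side $\ell h_n\le1$ inside $[0,1]^{d_x}$, and this cube has diameter at most $rh_n$. So the binomial count $B=\#\{i:\|X_i-x\|_2\le rh_n\}$ has mean at least $\kappa N$, and
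\begin{equation}\label{eq:count}
\Prob(B<\kappa N/2)\le e^{\kappa N/2}\,\E e^{-B}
\le e^{\kappa N/2-(1-1/e)\kappa N}\le e^{-\kappa N/8}.
\end{equation}

Condition on covariates for which $B\ge\kappa N/2$. The noises remain i.i.d.\ with law $\nu$, and the weights are fixed numbers with
\[
w_i\le\frac{b_R}{b_rB}\le\frac1m,\qquad m:=\frac{\kappa b_r}{2b_R}\,N.
\]
If $w_i>0$ then $\|X_i-x\|_2\le Rh_n$, so $Y_i$ is within $LRh_n$ of $f(x)+\varepsilon_i$. The triangle inequality and translation invariance of $\W_p$ give
\[
\W_p(\mu_{Y|x},\mu_{n,x})\le LRh_n+\W_p\Big(\nu,\sum_iw_i\delta_{\varepsilon_i}\Big).
\]
Apply Lemma~\ref{lem:weights}(i) with $u=2^{1-p}t^p/3$, average over the covariates, and add \eqref{eq:count}. The left side of \eqref{eq:main} is then at most
\[
e^{-\kappa N/8}+2e^{-mu^2/a^2}+Cm^{1-s}u^{-s}.
\]
Here $t\le1$, and the ratios $m/N$ and $u/t^p$ do not depend on $n$, $t$ or $x$. Since $s-1=1+\delta/p$ and $ps=2p+\delta$, this proves \eqref{eq:main}. Under the exponential moment condition, Lemma~\ref{lem:weights}(ii) replaces the last term by $e^{-\gamma mu/2}\le e^{-\gamma mu^2/2}$, which proves the second assertion. $\hfill\square$

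\subsection{Proof of Proposition~\ref{prop:oos}.}
At $t=t_n(\alpha)$, each term on the right of \eqref{eq:main} is at most $\alpha/2$. So with probability at least $1-\alpha$, the law $\mu_{Y|x}$ is feasible for the supremum in \eqref{eq:dro}. At $z=\hat z_n$ that supremum equals $\hat J_n$. $\hfill\square$

\subsection{Proof of Proposition~\ref{prop:sharp}.}
Take $n$ so large that $h_n\le1$, and let $B$ be the number of covariates in the window $[0,h_n]$. It is binomial with mean $N$, so $B/N\to1$ in probability. When $B\ge1$, the measure $\mu_{n,0}$ is the empirical law of the $B$ outcomes in the window.

(a) Let $\bar\varepsilon$ be the mean of the $B$ signs in the window. Any coupling moves mass at least $|\bar\varepsilon|/2$ over distance $2$, so $W^p\ge|\bar\varepsilon|$. The signs are independent of the covariates, so by the central limit theorem $\sqrt N\bar\varepsilon$ converges in law to a standard normal variable $\xi$. Thus $\liminf_n\Prob(W^p>N^{-1/2})\ge\Prob(|\xi|>1)>0$.

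(b) Here $\mu_{Y|0}=\delta_0$, so $W$ is at least the mean of the covariates in the window. Given which samples fall in the window, these covariates are independent and uniform on $[0,h_n]$. Their mean divided by $h_n$ therefore tends to $1/2$ in probability.

(c) Put $\tau=(\E|\varepsilon|^p)^{1/p}$, $A=2(1+\tau)^p$ and $q=\Prob(|\varepsilon|^p>AN)$. Markov's inequality gives $Nq\le1$. For $B\ge1$, the triangle inequality through $\delta_0$ gives
\[
W\ge\Big(\frac1B\sum_{i:\,X_i\le h_n}|\varepsilon_i|^p\Big)^{1/p}-\tau.
\]
So $W>1$ whenever $N/2\le B\le2N$ and some noise in the window has $|\varepsilon_i|^p>AN$. For large $n$ the first event has probability at least $1/2$. Conditionally on it, the second has probability at least $1-e^{-Nq/2}\ge Nq/4$. Hence $\Prob(W>1)\ge Nq/8$. $\hfill\square$

\end{document}
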